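\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hPhi}{\widehat{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Rates for Low-Rank Compression of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Low-rank compression of a neural network usually truncates the singular value decomposition of its weights or its pre-activations. We show that both choices are polynomially suboptimal, and we determine the optimal rate. Suppose the weight matrices have operator norm at most $1$ and squared Frobenius norm at most $s$. Then rank $O(s/\epsilon)$ suffices to reproduce the output of the whole network to accuracy $\epsilon$ on any data of unit variance, regardless of depth, width and input dimension. This rank is optimal, and it can be attained with $O(s^2\epsilon^{-2}\log^2(2/\epsilon))$ nonzero weights per layer. For arbitrary networks, we show that adding $k$ uncompressed neurons to a layer of rank $k$ multiplies the Eckart--Young error bound by the stable rank of the next layer divided by $k$. We prove a matching lower bound for every spectrum. These results also give the order of the advantage of data-driven over data-agnostic compression.
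\end{abstract}
\maketitle

\section{Introduction}

Most of the memory and arithmetic of a deep neural network is spent on its weight matrices. A standard way to reduce this cost after training is to replace each matrix by one of low rank \cite{denton,zzhs,drone}. The practical question is how small the rank can be before the output of the network changes. This paper answers that question, up to constant factors, for networks whose weights are controlled in norm.

\subsection{Setting and notation}
A network $\Phi$ with $L$ hidden layers maps $h^{(0)}=x\in\R^{N_0}$ to $\Phi(x)=z^{(L+1)}$, where
\[
z^{(i)}=W^{(i)}h^{(i-1)}+b^{(i)}\in\R^{N_i},\qquad h^{(i)}=\phi(z^{(i)}).
\]
We call $z^{(i)}$ the pre-activation and $h^{(i)}$ the activation of layer $i$. The function $\phi$ acts entrywise and is $1$-Lipschitz. Our lower bounds use the ReLU, $\rho(t)=\max\{t,0\}$. The network has \emph{rank at most $k$} if $W^{(1)},\dots,W^{(L)}$ do. The rank of the output matrix is at most the number of outputs. The \emph{stable rank} of a nonzero matrix $W$ is $\|W\|_F^2/\|W\|_{\op}^2$, and $W_k$ is its rank-$k$ truncated singular value decomposition (SVD).

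\begin{definition}
Let $s$ be a positive integer. A network is \emph{$s$-normalized} if $\|W^{(i)}\|_{\op}\le1$ and $\|W^{(i)}\|_F^2\le s$ for $1\le i\le L+1$. Its biases are arbitrary.
\end{definition}

By homogeneity, a ReLU network with stable ranks at most $s$ is an $s$-normalized network multiplied by the product of its operator norms.

The data are described by a probability measure $\mu$ on $\R^{N_0}$ with finite second moment, for instance the uniform measure on a calibration set. For a vector-valued function $u$ of the input, put $\|u\|_\mu^2=\E_\mu\|u(x)\|_2^2$ and $\Var(u)=\|u-\E_\mu u\|_\mu^2$. Let $P$ be the orthogonal projection onto $k$ leading eigenvectors of the covariance of $u$, and set
\[
[u]_k=\E_\mu u+P(u-\E_\mu u),\qquad \tau_k(u)=\|u-[u]_k\|_\mu^2 .
\]
By the Eckart--Young theorem \cite{ey}, $\tau_k(u)$ is the least mean squared distance from $u$ to an affine subspace of dimension at most $k$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_L$ hides a constant depending on $L$.

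\subsection{Background and motivation}
Data-agnostic compression truncates the SVD of each weight matrix. Data-driven compression truncates the pre-activations, which tend to be closer to low rank \cite{yuwu}. Zhang and Saab \cite{zs} analyzed the second approach as a recovery problem. They assume that a layer is a noisy copy of an exactly or approximately low-rank one, and they bound the error in estimating that hidden layer.

Their work leaves three questions. Its guarantees concern one layer, so what is the error of the whole network? It aims to explain the advantage of using data, so how large is that advantage over the best data-agnostic method? Finally, methods that take the activation into account do better in experiments \cite{zzhs}, but, as the authors point out, their nonlinear bound does not show this. Can working with the activation improve the rate?

We address all three by bounding the output error directly. The starting point is that the next layer does not need the whole truncation error $\phi(z)-\phi([z]_k)$. It needs only the product of this vector with the next weight matrix. That product can be estimated without bias from a few neurons that see their untruncated input. The variance of the estimate is proportional to the squared truncation error, so the gains from truncating and from sampling multiply.

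\subsection{Contributions}
Our first result holds for every network and all data.

\begin{theorem}[Abridged version of Theorem \ref{thm:first}]
Let $s_i$ be the stable rank of $W^{(i)}$ and let $\Lambda_i=\prod_{j>i}\|W^{(j)}\|_{\op}$. For each $k$ there is a network $\hPhi$ of rank at most $2k$, with at most $k$ extra neurons per layer, such that
\[
\|\Phi-\hPhi\|_\mu^2\le\sum_{i=1}^L\Lambda_i^2\,\min\Big\{1,\frac{s_{i+1}}{k}\Big\}\,\tau_k(z^{(i)}).
\]
\end{theorem}

The algorithm is the usual data-driven one with one greedy step added. Once $k$ exceeds the stable rank of the next layer, the bound falls below the Eckart--Young error. The second result uses the same correction at many levels of accuracy at once.

\begin{theorem}[Abridged version of Theorem \ref{thm:second}]
Let $\Phi$ be $s$-normalized, $\Var(x)\le1$ and $0<\epsilon<1$. There is a network $\hPhi$ of the same depth with $\|\Phi-\hPhi\|_\mu\le\epsilon$ whose hidden layers each have
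\[
\text{rank }O\Big(\frac s\epsilon\Big),\qquad\text{width }O\Big(\frac s{\epsilon^2}\Big),\qquad O\Big(\frac{s^2}{\epsilon^2}\log^2\frac2\epsilon\Big)\text{ nonzero weights}.
\]
\end{theorem}

The constants are absolute. The best earlier result known to us, due to Shamir \cite{shamir}, gives rank and width $s/\epsilon^2$ and size $s^2/\epsilon^4$ per layer, up to logarithmic factors. The new rates cannot be improved.

\begin{theorem}[Abridged version of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}]
For every spectrum $\lambda_1\ge\lambda_2\ge\cdots$ and all $s\le k$, there are data and a ReLU network with one output such that every function of $k$ linear measurements of the input has squared error
\[
\gtrsim\frac sk\sum_{j>Kk}\lambda_j .
\]
Here $K$ is an absolute constant, the first pre-activation has covariance at most $\diag(\lambda)$, and the later weight matrices have norm at most $1$ and at most $s$ rows. In particular, $s$-normalized networks can require rank $\Omega(s/\epsilon)$.
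\end{theorem}

A linear network with one output can be compressed to rank one, so this obstruction comes entirely from the activation. The size $s^2/\epsilon^2$ is also optimal at fixed depth, up to logarithms (Theorem \ref{thm:size}). Combining the upper and lower bounds separates the effect of the data from the effect of the correction.

\begin{theorem}[Abridged version of Theorem \ref{thm:table}]
For $s$-normalized ReLU networks of bounded depth whose activations are approximately rank-$r$, the worst-case squared error at rank $k\ge8\max\{r,s\}$ has the following order.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & \textup{SVD truncation} & \textup{best possible method}\\
\midrule
\textup{data-agnostic} & $s/k$ & $s^2/k^2$\\
\textup{data-driven} & $rs/k^2$ & $rs^2/k^3$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Thus access to the data gains a factor $r/k$, and correcting the error after the activation gains a further factor $s/k$.

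\subsection{Limitations}
Errors are measured relative to products of operator norms, which can be pessimistic for trained networks. The correction changes the widths of the layers, and we do not bound the magnitudes of the new weights. The rank lower bound uses only the first layer, so it does not show that every term of the sum in Theorem \ref{thm:first} is needed. With a single output, it uses depth exponential in $s$. With $s$ outputs, one hidden layer is enough. We report no experiments.

\subsection{Organization}
Section \ref{sec:related} discusses earlier work. Sections \ref{sec:general} and \ref{sec:stable} prove the upper bounds. Section \ref{sec:lower} gives the lower bounds and compares data-driven with data-agnostic compression. The proof of the rank lower bound is in the appendices.

\section{Related Work}\label{sec:related}

SVD truncation of weights was used by Denton et al.\ \cite{denton}. Zhang, Zou, He and Sun \cite{zzhs} fit each original layer from the output of the compressed layers before it, as we do in Section \ref{sec:general}. Zhang and Saab \cite{zs} prove recovery guarantees for this fit and for convex variants. Combinations of low-rank and sparse parts have been used for weights \cite{losparse} and for attention \cite{scatter}.

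Guarantees for whole networks have mostly come from the study of generalization. Arora et al.\ \cite{arora} use SVD truncation and noise stability, and Suzuki, Abe and Nishimura \cite{suzuki} use spectral decay of weights and covariances. El Cheairi, Gamarnik and Mazumder \cite{egm} treat pruning and quantization of wide networks. Wang, Wang and Ziyin \cite{wwz} obtain uniform approximations for analytic activations, with widths that grow exponentially in the input dimension.

The closest work is that of Shamir \cite{shamir}. To prove a sample complexity bound, he compresses an $s$-normalized network to width $O(s\epsilon^{-2}\log(2Ls))$ by sampling neurons. Two of our ingredients appear there. The first is to charge the error made at a layer to the squared norm lost at that layer, so that the charges telescope. The second is a two-stage estimator that treats the leading singular directions separately. Lemma \ref{lem:sparse} is a deterministic version of his Lemma 2, in which a result of \cite{bdm} removes the logarithm. The new step is to sample only the difference between a fine and a coarse version of a layer. This is what lowers the exponents of $1/\epsilon$.

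That step has well-known relatives in numerical analysis. Hutch++ \cite{hutch} removes a low-rank part before sampling, which reduces the cost of trace estimation from $\epsilon^{-2}$ to $\epsilon^{-1}$. Multilevel Monte Carlo \cite{heinrich,giles} and multilevel Picard iteration \cite{picard} sample differences between successive levels. Lemma \ref{lem:sample} is Maurey's argument \cite{pisier,barron}, applied to a matrix product as in \cite{dkm}. Our rank lower bound combines Gaussian arguments for linear sketches \cite{lnw} with moment matching \cite{cailow}.

\section{Theoretical Guarantees Without a Low Rank Assumption}\label{sec:general}

All functions of the input in this section and the next are square integrable with respect to $\mu$. We begin with the rule that selects the extra neurons.

\begin{lemma}\label{lem:sample}
Let $W$ be a matrix, let $f$ and $u$ be vector-valued functions of compatible dimensions, and let $k\ge1$. There is a diagonal matrix $D$ with at most $k$ nonzero entries such that
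\[
\|f-WDu\|_\mu^2\le\|f-Wu\|_\mu^2+\frac{\|W\|_F^2}{k}\|u\|_\mu^2 .
\]
There is also a random diagonal matrix $D$ with at most $k$ nonzero entries, whose law depends only on $W$ and $k$, such that $\E\,WD=W$ and $\E\|WDv-Wv\|_2^2\le\|W\|_F^2\|v\|_2^2/k$ for every vector $v$.
\end{lemma}

\begin{proof}
Assume $W\ne0$. Let $w_j$ be its columns and put $p_j=\|w_j\|_2^2/\|W\|_F^2$. For $p_j>0$ let $\xi_j=w_ju_j/p_j$. Then
\[
\sum_jp_j\xi_j=Wu,\qquad\sum_jp_j\|\xi_j-Wu\|_\mu^2\le\sum_jp_j\|\xi_j\|_\mu^2\le\|W\|_F^2\|u\|_\mu^2 .
\]
Start from $R_0=f-Wu$ and set $R_t=R_{t-1}-(\xi_{j_t}-Wu)/k$, choosing $j_t$ to minimize $\|R_t\|_\mu$. The minimum is at most the average over $j_t\sim p$, so
\[
\|R_t\|_\mu^2\le\|R_{t-1}\|_\mu^2+\|W\|_F^2\|u\|_\mu^2/k^2 .
\]
With $D=\frac1k\sum_{t\le k}e_{j_t}e_{j_t}^\top/p_{j_t}$ we have $R_k=f-WDu$, which proves the first claim. For the second, draw the $j_t$ independently from $p$.
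\end{proof}

The compressed network is built from the input forward. Write $g^{(i)}$ for its activations, with $g^{(0)}=x$. For $i=1,\dots,L$ we perform four steps.
\begin{enumerate}
\item Let $y^{(i)}$ be the affine function of $g^{(i-1)}$ closest to $z^{(i)}$ in $\|\cdot\|_\mu$.
\item Let $\tilde y^{(i)}=[y^{(i)}]_k$.
\item Let $\mathcal S$ be the support of the matrix $D$ that Lemma \ref{lem:sample} gives for
\[
W=W^{(i+1)},\qquad u=\phi(y^{(i)})-\phi(\tilde y^{(i)}),\qquad f=z^{(i+1)}-W\phi(\tilde y^{(i)})-b^{(i+1)} .
\]
\item Let $g^{(i)}$ consist of $\phi(\tilde y^{(i)})$ and the entries $\phi(y^{(i)}_j)$ for $j\in\mathcal S$.
\end{enumerate}
The output $\hPhi=y^{(L+1)}$ comes from one more application of step (1). Taking $\mathcal S=\emptyset$ gives a network of rank at most $k$. We call that variant \emph{data-driven truncation}. It applies the estimator of \cite[Theorem 3.1]{zs}, with an intercept, to each layer in turn.

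\begin{theorem}[First Compression Theorem]\label{thm:first}
Let $\Phi$ be any network with nonzero weight matrices, let $s_i$ be the stable rank of $W^{(i)}$, and let $\Lambda_i=\prod_{j=i+1}^{L+1}\|W^{(j)}\|_{\op}$. The network $\hPhi$ built above has rank at most $2k$ and hidden widths at most $N_i+k$, and
\[
\|\Phi-\hPhi\|_\mu^2\le\sum_{i=1}^L\Lambda_i^2\,\min\Big\{1,\frac{s_{i+1}}{k}\Big\}\,\tau_k(z^{(i)}).
\]
Data-driven truncation satisfies this bound with the minimum replaced by $1$.
\end{theorem}

\begin{proof}
Let $A$ be the linear part of $y^{(i)}$ as a function of $g^{(i-1)}$. The new weight matrix stacks $PA$, where $P$ has rank at most $k$, on top of at most $k$ rows of $A$. This gives the bounds on rank and width.

Put $\varepsilon_i=\|z^{(i)}-y^{(i)}\|_\mu$, so that $\varepsilon_1=0$. Fix $i$, drop it from the notation, and write $W=W^{(i+1)}$ and $b=b^{(i+1)}$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of the constants and the entries of $g^{(i-1)}$. Applied entrywise, it gives $y=\Pi z$. It preserves means and commutes with constant matrices. Hence, for every projection matrix $P$,
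\[
\|(I-P)(y-\E_\mu y)\|_\mu=\|\Pi(I-P)(z-\E_\mu z)\|_\mu\le\|(I-P)(z-\E_\mu z)\|_\mu .
\]
It follows that $\|y-\tilde y\|_\mu^2=\tau_k(y)\le\tau_k(z)$. The entries of $y-\tilde y$ lie in the range of $\Pi$ and those of $z-y$ are orthogonal to it. Therefore $\|z-\tilde y\|_\mu^2\le\varepsilon_i^2+\tau_k(z)$.

We compare $y^{(i+1)}$ with two other affine functions of $g^{(i)}$. The first is $W\phi(\tilde y)+b$, which is available even when $\mathcal S=\emptyset$. Since $\phi$ is $1$-Lipschitz, it gives
\[
\varepsilon_{i+1}^2\le\|W\|_{\op}^2\big(\varepsilon_i^2+\tau_k(z)\big).
\]
The second is $W\phi(\tilde y)+b+WDu$. We have $f-Wu=W(\phi(z)-\phi(y))$ and $\|u\|_\mu^2\le\tau_k(z)$, so Lemma \ref{lem:sample} gives
\[
\varepsilon_{i+1}^2\le\|W\|_{\op}^2\,\varepsilon_i^2+\frac{\|W\|_F^2}{k}\tau_k(z).
\]
Take the better of the two bounds and iterate over $i$.
\end{proof}

\begin{remark}
Let $Y\in\R^{m\times N_i}$ hold the pre-activations of layer $i$ on a calibration set of size $m$. The approximate rank condition of \cite{zs} gives $\|Y\|_*\le\alpha\sqrt{rmN_i}$, where $\alpha$ bounds the entries. Then $\tau_k(z^{(i)})\le\sigma_{k+1}(Y)\|Y\|_*/m\le\alpha^2N_ir/k$. If the condition holds at every layer, Theorem \ref{thm:first} turns it into a guarantee for the whole network, with squared error decaying like $k^{-2}$.
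\end{remark}

\section{Theoretical Guarantees Under a Stable Rank Assumption}\label{sec:stable}

In this section $\Phi$ is $s$-normalized. For a matrix with $\|W\|_{\op}\le1$, the quantity
\[
\D_W(u)=\|u\|_\mu^2-\|Wu\|_\mu^2
\]
is a nonnegative quadratic form in $u$. Write $\bar u=u-\E_\mu u$. A $1$-Lipschitz map does not increase variance, so $\Var(h^{(i)})\le\Var(z^{(i)})$ and
\begin{equation}\label{eq:tele}
\sum_{i=0}^{L}\D_{W^{(i+1)}}(\bar h^{(i)})=\sum_{i=0}^{L}\big(\Var(h^{(i)})-\Var(z^{(i+1)})\big)\le\Var(x).
\end{equation}
Suppose also that $\|W\|_F^2\le s$ and $t=s/k<1$. Then $\sigma_j(W)^2\le t$ for $j>k$. Expanding a vector $v$ in right singular vectors gives
\begin{equation}\label{eq:tail}
\|(W-W_k)v\|_2^2\le\frac{t}{1-t}\big(\|v\|_2^2-\|Wv\|_2^2\big).
\end{equation}
These two facts remove the depth from Theorem \ref{thm:first}.

\begin{corollary}
If $\Phi$ is $s$-normalized and $k\ge2s$, the network of Theorem \ref{thm:first} satisfies $\|\Phi-\hPhi\|_\mu^2\le2(s/k)^2\Var(x)$.
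\end{corollary}

\begin{proof}
By \eqref{eq:tail}, $\tau_k(z^{(i)})\le(2s/k)\,\D_{W^{(i)}}(\bar h^{(i-1)})$. The coefficient of $\tau_k(z^{(i)})$ in Theorem \ref{thm:first} is at most $s/k$. Now sum using \eqref{eq:tele}.
\end{proof}

That network still has all its original neurons. To reduce the width and the size too, we need a sampling rule whose error is controlled by $\D_W(u)$. We use the dual set spectral--Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail.

\begin{lemma}[\cite{bdm}]\label{lem:bdm}
Let $Q\in\R^{N\times p}$ have orthonormal columns, let $a\in\R^N$, and let $p<q\le N$. There is a diagonal matrix $H$ with at most $q$ nonzero entries such that $\sigma_p(HQ)\ge1-\sqrt{p/q}$ and $\|Ha\|_2\le\|a\|_2$. It can be computed deterministically in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $\|W\|_{\op}\le1$, $\|W\|_F^2\le s$ and $0<\theta\le1$. For all $f$ and $u$ there is a matrix $M$ with at most $19s/\theta$ nonzero columns such that
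\[
\|f-Mu\|_\mu^2\le\|f-Wu\|_\mu^2+\theta\,\D_W(u).
\]
\end{lemma}

\begin{proof}
Let the columns of $Q\in\R^{N\times p}$ be the right singular vectors of $W$ with squared singular value above $1/2$. Then $p\le2s$. The function $u^\perp=(I-QQ^\top)u$ satisfies $\|u^\perp\|_\mu^2\le2\D_W(u)$.

We first find a matrix $T$ with at most $4p$ nonzero columns and $\|u-Tu\|_\mu^2\le5\|u^\perp\|_\mu^2$. If $p=0$ take $T=0$, and if $4p\ge N$ take $T=I$. Otherwise apply Lemma \ref{lem:bdm} with $q=4p$ and $a_j=\|u_j^\perp\|_\mu$, and let $T=Q(HQ)^\dagger H$. Since $TQ=Q$,
\[
u-Tu=u^\perp-Q(HQ)^\dagger Hu^\perp .
\]
The two terms are orthogonal, and the second has norm at most $2\|u^\perp\|_\mu$.

Now apply Lemma \ref{lem:sample} to $f-WTu$ and $u-Tu$ with $k=\lceil10s/\theta\rceil$, and let $M=WT+WD(I-T)$. The added error is at most $(s/k)\cdot10\,\D_W(u)\le\theta\,\D_W(u)$. The matrix $M$ has at most $4p+k\le19s/\theta$ nonzero columns.
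\end{proof}

We will run several approximations of $\Phi$ side by side, the one at level $q$ having accuracy $2^{-q}$. A coarse level has many neurons, each with few inputs. A fine level has few neurons, each with many inputs. The nonzero weights then lie in a small number of rows and columns, which gives low rank and small size together.

\begin{theorem}[Second Compression Theorem]\label{thm:second}
Let $\Phi$ be $s$-normalized, let $\mu$ have finite second moment, and let $0<\epsilon<1$. There is a network $\hPhi$ with the same depth and activation function such that
\[
\|\Phi-\hPhi\|_\mu^2\le\epsilon^2\Var(x).
\]
For an absolute constant $C$, each of its hidden layers has width at most $Cs/\epsilon^2$, and a weight matrix of rank at most $Cs/\epsilon$ with at most $Cs^2\epsilon^{-2}\log^2(2/\epsilon)$ nonzero entries. If $\Phi$ has at most $s$ outputs, the output matrix obeys the same bounds.
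\end{theorem}

\begin{proof}
Put $V=\Var(x)$, $l_0=\lceil\log_4(1/\epsilon)\rceil$ and $J=2l_0$. For $1\le l\le q\le J$ define
\[
\alpha_l=\frac15\Big(2^{-l}+2^{-|l-l_0|}+\frac1J\Big),\qquad\theta_{lq}=\frac{\alpha_l}{20}\,4^{l-q}.
\]
Note that $\sum_l\alpha_l\le1$ and $\alpha_{l+1}\ge\alpha_l/2$.

\medskip\noindent\emph{Step I: construction.}
For each level $1\le q\le J$ we define an approximation $y_q^{(i)}$ of $z^{(i)}$. At the first layer, apply Lemma \ref{lem:sparse} with $u=\bar x$, $f=W^{(1)}\bar x$ and $\theta=4^{-q-1}$ to get a matrix $M_q$. Then $y_q^{(1)}=\E_\mu z^{(1)}+M_q\bar x$ satisfies
\begin{equation}\label{eq:init}
\|z^{(1)}-y_q^{(1)}\|_\mu^2\le4^{-q-1}V .
\end{equation}
Suppose the approximations at layer $i\le L$ are defined. Write $W=W^{(i+1)}$ and
\[
g_0=\E_\mu h^{(i)},\qquad g_q=\phi(y_q^{(i)})\quad(q\ge1),\qquad\Delta_q^{(i)}=h^{(i)}-g_q\quad(q\ge0).
\]
We set
\begin{equation}\label{eq:levels}
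y_q^{(i+1)}=b^{(i+1)}+Wg_0+\sum_{l=1}^qM_{lq}(g_l-g_{l-1}),
\end{equation}
with the matrices $M_{lq}$ chosen as follows. If all of them were equal to $W$, the residual $z^{(i+1)}-y_q^{(i+1)}$ would be $W\Delta_q^{(i)}$. Replace these copies of $W$ one at a time using Lemma \ref{lem:sparse}. For the $l$-th copy take $\theta=\theta_{lq}$ and $u=g_l-g_{l-1}$, and let $f$ be $z^{(i+1)}$ minus all the other current terms of \eqref{eq:levels}. This yields
\begin{equation}\label{eq:step}
\|z^{(i+1)}-y_q^{(i+1)}\|_\mu^2\le\|W\Delta_q^{(i)}\|_\mu^2+\sum_{l=1}^q\theta_{lq}\,\D_W\big(\Delta_{l-1}^{(i)}-\Delta_l^{(i)}\big).
\end{equation}
Hidden layer $i$ of $\hPhi$ has one neuron for each entry of $g_1,\dots,g_J$ that meets a nonzero column in \eqref{eq:levels} for some $q$. The output is $\hPhi=y_J^{(L+1)}$.

\medskip\noindent\emph{Step II: error.}
Let
\[
B_q=\sum_{i=1}^L\D_{W^{(i+1)}}(\Delta_q^{(i)}),\qquad E_q=\|z^{(L+1)}-y_q^{(L+1)}\|_\mu^2 .
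\]
By \eqref{eq:tele}, $B_0\le V$. For $q\ge1$, the Lipschitz property of $\phi$ gives
\[
\|W\Delta_q^{(i)}\|_\mu^2\le\|z^{(i)}-y_q^{(i)}\|_\mu^2-\D_W(\Delta_q^{(i)}).
\]
Insert this in \eqref{eq:step}, use $\D_W(u-v)\le2\D_W(u)+2\D_W(v)$, and sum over the layers. Together with \eqref{eq:init}, this gives
\[
E_q+B_q\le4^{-q-1}V+2\sum_{l=1}^q\theta_{lq}(B_l+B_{l-1}).
\]
Let $\Gamma$ be the largest of $V$ and the finite numbers $4^q(E_q+B_q)$, $1\le q\le J$. Then
\[
4^q(E_q+B_q)\le\frac V4+\frac1{10}\sum_{l=1}^q\alpha_l(\Gamma+4\Gamma)\le\frac34\Gamma .
\]
Hence $\Gamma=V$, and $E_J\le4^{-J}V\le\epsilon^2V$.

\medskip\noindent\emph{Step III: rank, width and size.}
The matrix $M_{lq}$ has $\lesssim s4^{q-l}/\alpha_l$ nonzero columns. Since $\alpha_l\ge2^{-l}/5$, all level-$q$ neurons of a layer read from one set of
\[
a_q\lesssim s\sum_{l\le q}4^{q-l}2^l\le s4^q
\]
neurons of the previous layer. In the first layer, the same bound holds for the input coordinates read by $M_q$. An entry of $g_l$ is used only by matrices $M_{lq}$ and $M_{l+1,q}$. So the number of level-$l$ neurons in a layer is
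\[
n_l\lesssim s4^{J-l}/\alpha_l .
\]
The three terms of $\alpha_l$ now give the three bounds. The width is
\[
\sum_ln_l\lesssim s4^J\sum_l2^{-l}\le s4^J .
\]
The rows of level at most $l_0$ are supported on $\sum_{l\le l_0}a_l$ columns, and there are $\sum_{l>l_0}n_l$ other rows. So the rank is at most
\[
\sum_{l\le l_0}a_l+\sum_{l>l_0}n_l\lesssim s4^{l_0}+s\sum_{l>l_0}4^{2l_0-l}2^{l-l_0}\lesssim s4^{l_0}.
\]
The number of nonzero weights is at most
\[
\sum_ln_la_l\lesssim s^24^J\sum_l\alpha_l^{-1}\lesssim s^24^JJ^2 .
\]
Finally, $4^{l_0}\le4/\epsilon$ and $4^J\le16/\epsilon^2$. The output matrix has $N_{L+1}$ rows and $\lesssim s/\epsilon^2$ columns, which gives the last claim.
\end{proof}

On a calibration set, the constructions of Theorems \ref{thm:first} and \ref{thm:second} are deterministic. They use polynomially many SVDs, least-squares fits and greedy steps.

\subsection{Randomized Compression Theorem}
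A random choice of the extra neurons gives a guarantee at every input, including inputs outside the calibration set. For $1\le i\le L$, let $\pi_i$ be the orthogonal projection onto an affine subspace of $\R^{N_i}$ of dimension at most $k$. Let $D_i$ be the random matrix of Lemma \ref{lem:sample} for $W^{(i+1)}$, drawn independently for each $i$. Set $y^{(1)}=z^{(1)}$ and
\[
y^{(i+1)}=W^{(i+1)}\Big(\phi(\pi_iy^{(i)})+D_i\big(\phi(y^{(i)})-\phi(\pi_iy^{(i)})\big)\Big)+b^{(i+1)} .
\]
As in Theorem \ref{thm:first}, $\hPhi=y^{(L+1)}$ is a network of rank at most $2k$ with hidden widths at most $N_i+k$.

\begin{theorem}[Randomized Compression Theorem]\label{thm:random}
Let $\Phi$ be $s$-normalized and let $x$ be any input. Expectations are over the matrices $D_i$.
\begin{enumerate}
\item For any choice of the $\pi_i$,
\[
\E\|\Phi(x)-\hPhi(x)\|_2^2\le\frac{2s}{k}\,e^{2sL/k}\sum_{i=1}^L\|z^{(i)}(x)-\pi_iz^{(i)}(x)\|_2^2 .
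\]
\item Let $k\ge4s$, and let $\pi_i$ project onto $z^{(i)}(0)+\operatorname{range}(W_k^{(i)})$. This choice uses no data, and
\[
\E\|\Phi(x)-\hPhi(x)\|_2^2\le2\,(s/k)^2\,\|x\|_2^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $y^{(i+1)}=W^{(i+1)}\phi(y^{(i)})+b^{(i+1)}+\nu_{i+1}$ and $\nu_1=0$. Put $t=s/k$, $\beta_i=\E\|\nu_i\|_2^2$ and $\varepsilon_i^2=\E\|y^{(i)}-z^{(i)}\|_2^2$. Given the earlier layers, $\nu_{i+1}$ has mean zero. So Lemma \ref{lem:sample} gives
\[
\varepsilon_{i+1}^2\le\varepsilon_i^2+\beta_{i+1},\qquad\beta_{i+1}\le t\,\E\|y^{(i)}-\pi_iy^{(i)}\|_2^2 .
\]
The distance to an affine subspace is $1$-Lipschitz. Hence
\[
\varepsilon_{i+1}^2\le(1+2t)\varepsilon_i^2+2t\|z^{(i)}-\pi_iz^{(i)}\|_2^2 ,
\]
and (1) follows by iteration.

For (2), let $v_0=x$ and $v_i=\phi(y^{(i)})-h^{(i)}(0)$. Then $y^{(i)}-z^{(i)}(0)=W^{(i)}v_{i-1}+\nu_i$. Put $\delta_i=\E\|v_{i-1}\|_2^2-\E\|W^{(i)}v_{i-1}\|_2^2$. The Lipschitz property and \eqref{eq:tail} give
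\[
\E\|v_i\|_2^2\le\E\|v_{i-1}\|_2^2-\delta_i+\beta_i,\qquad\beta_{i+1}\le t\Big(\frac t{1-t}\delta_i+\beta_i\Big).
\]
Let $B=\sum_{i\le L+1}\beta_i$. Summing the first inequality shows that $\sum_{i\le L}\delta_i\le\|x\|_2^2+B$. Summing the second then gives $B\le\frac{t^2}{1-t}(\|x\|_2^2+B)+tB$. Therefore
\[
\varepsilon_{L+1}^2\le B\le\frac{t^2}{1-2t}\|x\|_2^2\le2t^2\|x\|_2^2 .\qedhere
\]
\end{proof}

\begin{remark}
Part (1) reduces accuracy on unseen data to that of principal component analysis. Suppose $\|z^{(i)}\|_2\le1$. Let $\Sigma$ be the second moment matrix of $z^{(i)}$ and $\widehat\Sigma$ its estimate from $m$ independent samples. Let $P$ and $\widehat P$ project onto their $k$ leading eigenvectors. The excess residual of $\pi_i=\widehat P$ is
\[
\tr\big((P-\widehat P)\Sigma\big)\le\tr\big((P-\widehat P)(\Sigma-\widehat\Sigma)\big).
\]
Its expectation is at most $\sqrt k\,\E\|\Sigma-\widehat\Sigma\|_F\le\sqrt{k/m}$, independently of the widths.
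\end{remark}

\section{Optimality of the Guarantees}\label{sec:lower}

A network of rank at most $k$ has the form $x\mapsto G(Bx)$ with $\operatorname{rank}B\le k$. We prove a lower bound for all functions of this form. It therefore allows the compressed network any width, depth and activation, and any amount of fine-tuning.

\begin{theorem}[Rank Lower Bound]\label{thm:lower}
There are an absolute constant $c>0$ and an absolute integer $K$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ and let $s,k$ be positive integers. There are a centered distribution $\mu$ on $\R^n$ with covariance at most $\diag(\lambda)$ and a ReLU network $\Phi$ such that:
\begin{enumerate}
\item $z^{(1)}=x$, and every later weight matrix has operator norm at most $1$ and at most $\min\{s,k\}$ rows;
\item for every matrix $B$ of rank at most $k$ and every measurable $G$,
\[
\mu\Big\{x:\ \|\Phi(x)-G(Bx)\|_2^2\ge c\min\Big\{1,\frac sk\Big\}\sum_{j>Kk}\lambda_j\Big\}\ge\frac13 .
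\]
\end{enumerate}
The network can be chosen to have one output. Alternatively, it can be chosen to have one hidden layer and no biases.
\end{theorem}

The proof is in Appendix \ref{app:proof}. For these networks only the first term in Theorem \ref{thm:first} can be nonzero, and it is at most $\min\{1,s/k\}\sum_{j>k}\lambda_j$. So for every spectrum the two theorems agree, up to constant factors in the rank and in the error.

We will use the theorem for a flat spectrum. Let $k\ge s$, $n=2Kk$ and $\lambda_j=\gamma s/n^2$, where $\gamma>0$. Multiply the inputs by $\sqrt{n/s}$ and take $W^{(1)}=\sqrt{s/n}\,I$. The resulting network is $s$-normalized, and for all $B$ and $G$ as above,
\begin{equation}\label{eq:flat}
\E_\mu xx^\top\preceq\frac\gamma nI,\qquad\mu\Big\{\|\Phi(x)-G(Bx)\|_2^2\ge\frac{c}{4K}\,\gamma\,\frac{s^2}{k^2}\Big\}\ge\frac13 .
\end{equation}

\begin{corollary}\label{cor:lower}
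There is an absolute $c_0>0$ with the following property. For every $s$ and every $\epsilon\le c_0$, there are an $s$-normalized ReLU network with one output and a distribution with $\Var(x)\le1$ for which accuracy $\epsilon$ requires rank greater than $c_0s/\epsilon$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:flat} with $\gamma=1$ and $k=\lfloor c_0s/\epsilon\rfloor\ge s$, where $c_0^2<c/(12K)$.
\end{proof}

\begin{remark}
A shallow network $\sum_ja_j\rho(\langle w_j,x\rangle)$ with $\sum_j|a_j|\|w_j\|_2\le1$ is $1$-normalized after rescaling its neurons. The Maurey--Barron bound \cite{barron} approximates it by $k$ neurons with error $O(k^{-1/2})$. Our results show that the optimal dimension-free rate for approximating it by a function of $k$ linear forms is $k^{-1}$.
\end{remark}

\begin{remark}
An unrestricted $G$ can memorize a finite set, so Theorem \ref{thm:lower} is stated for a distribution. For ReLU networks of any fixed architecture, the events in part (2) form a semialgebraic family, which has finite VC dimension. The bound then holds on a sufficiently large calibration set drawn from $\mu$, with $1/4$ in place of $1/3$.
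\end{remark}

The size in Theorem \ref{thm:second} is nearly optimal by a standard counting argument \cite{bmm}.

\begin{theorem}[Size Lower Bound]\label{thm:size}
Fix $L$, and let $\epsilon$ be sufficiently small in terms of $L$. For every $s$ there are an $s$-normalized ReLU network $\Phi$, with one hidden layer and $s$ outputs, and a distribution with $\Var(x)\le1$ such that the following holds. Every ReLU network $\hPhi$ with at most $L$ hidden layers and $\|\Phi-\hPhi\|_\mu\le\epsilon$ has $\gtrsim_Ls^2\epsilon^{-2}/\log(s/\epsilon)$ nonzero weights.
\end{theorem}

\begin{proof}
For $n\ge s$, at least half of the matrices $Y\in\{\pm1\}^{s\times n}$ satisfy $\|Y\|_{\op}\le C_1\sqrt n$, with $C_1$ absolute \cite[Theorem 4.4.5]{vershynin}. Take $n=\lfloor s/(40C_1^2\epsilon^2)\rfloor$ and $\kappa=1/(C_1\sqrt n)$. For each such $Y$, the network $\Phi_Y(x)=\rho(\kappa Yx)$ is $s$-normalized. Let $\mu$ be uniform on the standard basis of $\R^n$.

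Suppose $\|\Phi_Y-\hPhi\|_\mu^2\le\epsilon^2\le s\kappa^2/40$. Thresholding the outputs of $\hPhi$ at $\kappa/2$ then recovers all but a tenth of the entries of $Y$. A Hamming ball of radius $sn/10$ has at most $2^{sn/2}$ points. So if $P$ nonzero weights suffice for every such $Y$, then networks with $P$ nonzero weights produce at least $2^{sn/2-1}$ threshold patterns.

We may assume $P\le sn$. After unused neurons are deleted, such a network has at most $P$ hidden neurons and $2P+s$ real parameters. There are $n^{O_L(P+1)}$ possible connection graphs. Fix one, and fix the signs of the pre-activations in the earlier layers on all $n$ inputs. The values in the next layer are then at most $n(P+s)$ polynomials of degree at most $L+1$ in the parameters. By Warren's bound, in the form that allows zero signs \cite{warren,pr}, $M$ polynomials of degree at most $D$ in $p$ variables have at most $(O(MD))^p$ sign patterns. Applying this layer by layer bounds the number of threshold patterns by $n^{O_L(P+s)}$. Hence $P+s\gtrsim_Lsn/\log n$, and the claim follows for small $\epsilon$.
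\end{proof}

\subsection{Data-driven and data-agnostic compression}
Call a vector-valued function $h$ \emph{approximately rank-$r$} if $\tr\big((\E_\mu hh^\top)^{1/2}\big)\le\sqrt r$. For a calibration matrix $X\in\R^{m\times N}$ this says $\|X\|_*\le\sqrt{rm}$. It is the nuclear norm constraint of \cite{zs} at the scale $\alpha=N^{-1/2}$.

Let $\mathcal K$ be the class of pairs $(\Phi,\mu)$ with the following properties. The network $\Phi$ is an $s$-normalized ReLU network with no biases and at most $L$ hidden layers. The data satisfy $\E_\mu\|x\|_2^2\le1$, and the input to every hidden layer is approximately rank-$r$. A \emph{data-agnostic} method receives only $\Phi$, while a \emph{data-driven} method also receives $\mu$. Either may be randomized, and either must return a network of rank at most $k$. The \emph{risk} of a method is $\sup_{\mathcal K}\E\|\Phi-\hPhi\|_\mu^2$.

\begin{theorem}[Comparison Theorem]\label{thm:table}
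Let $r,s$ be positive integers and let $k\ge8\max\{r,s\}$. Up to factors depending only on $L$:
\begin{enumerate}
\item replacing each hidden layer's matrix $W^{(i)}$ by $W_k^{(i)}$ has risk $s/k$;
\item data-driven truncation has risk $rs/k^2$;
\item the least risk of a data-agnostic method is $s^2/k^2$;
\item the least risk of a data-driven method is $rs^2/k^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} In (1), each replacement changes the output by at most $\sqrt{s/k}\,\|x\|_2$. Part (3) is Theorem \ref{thm:random}(2) with $\lfloor k/2\rfloor$ in place of $k$. For the other two parts, let $z=Wh$ be a hidden pre-activation, and let $P$ project onto $l$ leading eigenvectors of $\E_\mu hh^\top$. The vector $z-(W-W_l)(I-P)h$ lies in a fixed subspace of dimension at most $2l$. Hence
\[
\tau_{2l}(z)\le\|W-W_l\|_{\op}^2\,\|(I-P)h\|_\mu^2\le\frac sl\cdot\frac rl .
\]
With $l=\lfloor k/4\rfloor$, Theorem \ref{thm:first} gives (2). Applied with $\lfloor k/2\rfloor$ in place of $k$, it gives (4).

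\emph{Lower bounds.} Every example has one hidden layer. For (1), let
\[
W^{(1)}=\sqrt{s/(k+1)}\,\diag(1,\dots,1,\tfrac12)\in\R^{(k+1)\times(k+1)},
\]
let the output be the last neuron, and let $\mu$ be the point mass at $e_{k+1}$. The squared error is $s/(4k+4)$.

For (2), let $n=2k$, $W^{(1)}=\sqrt{s/n}\,I$ and $\Phi=k^{-1/2}\sum_{j>k}\rho(z_j^{(1)})$. Put $\kappa=\sqrt r/(2n)$. Draw independent uniform signs $\zeta_j$ and an independent uniform $\chi\in\{0,1\}$. Set $x_j=2\kappa\zeta_j$ for $j\le k$ and $x_j=\kappa\chi\zeta_j$ for $j>k$. This pair lies in $\mathcal K$. Truncation retains exactly the first $k$ coordinates, which are independent of $\Phi$. Whatever is done afterwards, the squared error is at least
\[
\Var(\Phi)\ge\Var(\E[\Phi\mid\chi])=\kappa^2s/32\gtrsim rs/k^2 .
\]

For (4), use \eqref{eq:flat} with $\gamma=r/n$. Then $\E_\mu xx^\top\preceq rI/n^2$, so the pair lies in $\mathcal K$.

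For (3), use \eqref{eq:flat} with $\gamma=1/10$. By Markov's inequality, $\mu\{\|x\|_2>1\}\le1/10$. Thus, for every outcome of the method, the inputs in the unit ball with squared error $\gtrsim s^2/k^2$ have measure at least $1/5$. By Fubini's theorem, some fixed $x$ in the unit ball has such an error with probability at least $1/5$. The network $\Phi$ and the point mass at $x$ form a pair in $\mathcal K$.
\end{proof}

\section{Future Work}

\emph{Fixed architectures.} Theorem \ref{thm:second} fits inside the original architecture when the original widths exceed $Cs/\epsilon^2$. For narrower layers we add neurons. We do not know whether the optimal rank can be reached without them.

\emph{Depth.} Under the approximate rank condition alone, the squared error in Theorem \ref{thm:first} can grow linearly with the depth. Showing that this is necessary would require a lower bound that uses the later layers of the compressed network.

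\emph{Transformers.} The greedy correction applies to any block that consists of two matrices with an entrywise activation between them. It would be useful to test it on the feed-forward blocks of language models, and to find the optimal rank for attention layers.

\begin{thebibliography}{99}
\bibitem{arora} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.
\bibitem{bdm} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43:687--717, 2014.
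\bibitem{cailow} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{scatter} B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, and C. R\'e. Scatterbrain: Unifying sparse and low-rank attention. \emph{NeurIPS}, 2021.
\bibitem{drone} P. Chen, H.-F. Yu, I. Dhillon, and C.-J. Hsieh. DRONE: Data-aware low-rank compression for large NLP models. \emph{NeurIPS}, 2021.
\bibitem{denton} E. Denton, W. Zaremba, J. Bruna, Y. LeCun, and R. Fergus. Exploiting linear structure within convolutional networks for efficient evaluation. \emph{NeurIPS}, 2014.
\bibitem{dkm} P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.}, 36:132--157, 2006.
\bibitem{picard} W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2, 2021.
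\bibitem{ey} C. Eckart and G. Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.
\bibitem{egm} H. El Cheairi, D. Gamarnik, and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.
\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, pages 58--67. Springer, 2001.
\bibitem{lnw} Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem{losparse} Y. Li, Y. Yu, Q. Zhang, C. Liang, P. He, W. Chen, and T. Zhao. LoSparse: Structured compression of large language models based on low-rank and sparse approximation. \emph{ICML}, 2023.
\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
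\bibitem{hutch} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{pr} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.
\bibitem{shamir} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem{suzuki} T. Suzuki, H. Abe, and T. Nishimura. Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network. \emph{ICLR}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wwz} H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
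\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{yuwu} H. Yu and J. Wu. Compressing transformers: Features are low-rank, but weights are not! \emph{AAAI}, 2023.
\bibitem{zs} S. Zhang and R. Saab. Theoretical guarantees for low-rank compression of deep neural networks. arXiv:2502.02766, 2025.
\bibitem{zzhs} X. Zhang, J. Zou, K. He, and J. Sun. Accelerating very deep convolutional networks for classification and detection. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 38:1943--1955, 2016.
\end{thebibliography}

\appendix

\section{Lemmas for Theorem \ref{thm:lower}}

We will hide a binary word in the variances of a Gaussian input. A ReLU layer can read this word, but $k$ linear measurements cannot tell which of two distant sets contains it. The sets come from the classical Gilbert--Varshamov argument \cite{ms}, which we include for completeness.

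\begin{lemma}\label{lem:code}
For every $d\ge1$ there are nonempty sets $\C_0,\C_1\subset\{\pm1\}^d$ with two properties. First, $\langle\omega,\omega'\rangle\le4d/5$ for all $\omega\in\C_0$ and $\omega'\in\C_1$. Second, every polynomial of degree less than $d/10$ has the same average on $\C_0$ and on $\C_1$.
\end{lemma}

\begin{proof}
Identify $\{\pm1\}^d$ with $\mathbb F_2^d$. Let $b$ be the number of words of weight less than $d/10$. The entropy bound gives $b\le2^{0.47d}$. Let $\mathcal A$ be a maximal subspace with no nonzero word of weight less than $d/10$. By maximality, every word is at distance less than $d/10$ from $\mathcal A$, so $|\mathcal A|\,b\ge2^d$. Hence $\C_1=\mathcal A^\perp$ has at most $b$ elements.

Since $b^2<2^d$, some word is at distance at least $d/10$ from $\C_1$. Let $\C_0$ be its coset. This gives the first property. A nonconstant multilinear monomial of degree less than $d/10$ is a character indexed by a word outside $\mathcal A$. It therefore averages to zero on every coset of $\C_1$, which gives the second.
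\end{proof}

\begin{lemma}\label{lem:gauss}
Let $d\le k$ and $\eta^2=d/(4000k)$, and let $\Sigma_1,\dots,\Sigma_d$ be positive semidefinite. For $a\in\{0,1\}$, draw $\omega$ uniformly from $\C_a$ and then draw
\[
x\sim\mathcal N\Big(0,\ \sum_{l=1}^d(1+\eta\omega_l)\Sigma_l\Big).
\]
For every matrix $B$ of rank at most $k$, the laws of $Bx$ for $a=0$ and $a=1$ are at total variation distance at most $1/10$.
\end{lemma}

\begin{proof}
Restrict to the range of $B(\sum_l\Sigma_l)B^\top$ and whiten. Given $\omega$, the observation then has law $\mathcal N(0,I+\eta A(\omega))$ in dimension at most $k$. Here $A(\omega)=\sum_l\omega_lA_l$, with $A_l\succeq0$ and $\sum_lA_l=I$. In particular, $\|A(\omega)\|_{\op}\le1$.

For $0\le t<1$, let $F_{t,\omega}$ be the density of $\mathcal N(0,I+tA(\omega))$ relative to the standard Gaussian measure. All function norms below are $L^2$ norms for that measure. Diagonalizing $A(\omega)$ and integrating gives
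\[
\|F_{t,\omega}\|^2=\det\big(I-t^2A(\omega)^2\big)^{-1/2}\le(1-t^2)^{-k/2}.
\]
If $y\sim\mathcal N(0,I+tA(\omega))$, the Hermite generating function has expectation
\[
\E\,e^{\langle w,y\rangle-\|w\|_2^2/2}=e^{t\,w^\top A(\omega)w/2}.
\]
So we have an orthogonal expansion $F_{t,\omega}=\sum_{j\ge0}t^jH_{j,\omega}$. Here $H_{j,\omega}$ is a combination of Hermite polynomials of degree $2j$, whose coefficients are polynomials of degree at most $j$ in $\omega$.

Put $q=\lceil d/10\rceil$. By Lemma \ref{lem:code}, the terms with $j<q$ have the same average over $\C_0$ and $\C_1$. To bound the rest, compare $t=\eta$ with $t=20\eta$. Since $400\eta^2=d/(10k)\le1/10$,
\[
\Big\|\sum_{j\ge q}\eta^jH_{j,\omega}\Big\|^2\le400^{-q}\|F_{20\eta,\omega}\|^2\le400^{-q}e^{d/10}\le\Big(\frac e{400}\Big)^q<\frac1{100}.
\]
The two mixture densities thus differ by at most $1/5$ in $L^2$, and hence in $L^1$.
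\end{proof}

The last lemma lets a narrow network test many linear inequalities without increasing any operator norm.

\begin{lemma}\label{lem:test}
Let $\psi_1,\dots,\psi_M$ be affine functions on $\R^d$ whose gradients have norm $1$, and let $\Omega\subset\R^d$ be bounded. There is a ReLU network $\Psi$ with one output, hidden widths $d+1$ and weight matrices of operator norm $1$, such that for $u\in\Omega$:
\begin{enumerate}
\item $\Psi(u)=0$ if $\max_j\psi_j(u)\le0$;
\item $\Psi(u)\ge\frac12\max_j\psi_j(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at $(u,0)\in\R^{d+1}$. Project orthogonally onto the half-spaces $\{(u',t):t\ge\psi_j(u')\}$ for $j=1,\dots,M$ in order, and let $\Psi(u)$ be the final value of $t$. If every $\psi_j(u)\le0$, the point never moves, which gives (1).

Each projection adds a nonnegative multiple of $(-\nabla\psi_j,1)$. So $t$ never decreases, and the current point $(u',t)$ always satisfies $\|u'-u\|_2\le t$. Just after the $j$-th projection, $t\ge\psi_j(u')\ge\psi_j(u)-t$. This gives (2).

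It remains to implement the projections. The points visited from $\Omega$ form a bounded set. Choose an affine isometry $R_j$ of $\R^{d+1}$ whose first coordinate is the signed distance to the boundary of the $j$-th half-space, positive inside. Translate its other coordinates so that they are positive on the visited set. On that set, the $j$-th projection equals $R_j^{-1}\circ\rho\circ R_j$. Merging consecutive affine maps gives the network.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:proof}

\begin{proof}
Replacing $s$ by $\min\{s,k\}$, we may assume $s\le k$. Put
\[
d=\max\{1,s-1\},\qquad\eta^2=\frac d{4000k},\qquad T=\sum_{j>Kk}\lambda_j,\qquad v=\frac T{Kk},
\]
where $K\ge2$ will be fixed below. We may assume $T>0$.

\medskip\noindent\emph{Step I: the distribution.}
We have $\sum_j\min\{\lambda_j,v\}\ge T$. Indeed, if $\lambda_{Kk}\ge v$, the first $Kk$ terms sum to $T$, and otherwise the remaining terms do. Each term is at most $v\le T/(2d)$. So we can greedily form disjoint index sets $I_1,\dots,I_d$, on each of which the terms sum to between $T/(2d)$ and $T/d$. Choose numbers $v_j\ge0$ with
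\[
v_j\le\tfrac12\min\{\lambda_j,v\},\qquad\sum_{j\in I_l}v_j=\frac T{4d}\quad(1\le l\le d).
\]
Draw a uniform label $a\in\{0,1\}$, a uniform word $\omega\in\C_a$, and independent standard Gaussians $\zeta_j$. Set
\[
x_j=\sqrt{(1+\eta\omega_l)v_j}\;\zeta_j\qquad(j\in I_l),
\]
and set the remaining coordinates to zero. The law $\mu$ of $x$ is centered. Its covariance is diagonal, with entries at most $\lambda_j$.

\medskip\noindent\emph{Step II: one layer reads the word.}
Define
\[
U_l(x)=\sum_{j\in I_l}\sqrt{4dv_j/T}\;\rho(x_j),\qquad1\le l\le d .
\]
Then $U$ is a network with one hidden layer, no biases, $z^{(1)}=x$, and an output matrix with orthonormal rows. Since $\E\rho(\zeta_j)=1/\sqrt{2\pi}$,
\[
\E[U_l\mid\omega]=\sqrt{\frac{(1+\eta\omega_l)T}{8\pi d}}=\alpha+\beta\omega_l
\]
for numbers $\alpha,\beta$ that do not depend on $l$ or $\omega$. The inequality $\sqrt{1+\eta}-\sqrt{1-\eta}\ge\eta$ gives
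\[
\beta^2\ge\frac{\eta^2T}{32\pi d}=\frac{T}{128000\,\pi k}.
\]
By conditional independence,
\[
\Var(U_l\mid\omega)\le\sum_{j\in I_l}\frac{4dv_j}{T}\cdot2v_j\le v=\frac T{Kk}.
\]
Put $u=U-\alpha\mathbf 1$ and $\delta=\beta\sqrt d/20$, and let $\mathcal E$ be the event $\|u-\beta\omega\|_2\le\delta$. By Markov's inequality, $\mathcal E$ fails with probability at most $400v/\beta^2$. Fix the absolute constant $K$ so that this is at most $1/10$.

\medskip\noindent\emph{Step III: the network reads the label.}
For $\omega'\in\C_1$ let
\[
\psi_{\omega'}(u)=\frac{\langle\omega',u\rangle}{\sqrt d}-17\delta .
\]
Suppose $\mathcal E$ holds. If $a=0$, Lemma \ref{lem:code} gives $\psi_{\omega'}(u)\le16\delta+\delta-17\delta=0$ for every $\omega'\in\C_1$. If $a=1$, then $\psi_\omega(u)\ge20\delta-\delta-17\delta=2\delta$.

Apply Lemma \ref{lem:test} to these functions, with $\Omega$ the ball of radius $21\delta$, and let $\Phi=\Psi(U-\alpha\mathbf 1)$. When $s\ge2$ we have $d+1=s$, so $\Phi$ has property (1) of the theorem. On $\mathcal E$, we have $\Phi=0$ if $a=0$ and $\Phi\ge\delta$ if $a=1$.

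\medskip\noindent\emph{Step IV: linear measurements do not.}
Fix $B$ and $G$, and guess that $a=1$ exactly when $G(Bx)\ge\delta/2$. By Lemma \ref{lem:gauss}, this guess is wrong with probability at least $\frac12(1-\frac1{10})=0.45$. So with probability at least $0.35$, the guess is wrong and $\mathcal E$ holds. In that case
\[
|\Phi(x)-G(Bx)|^2\ge\frac{\delta^2}4=\frac{d\beta^2}{1600}\gtrsim\frac sk\,T,
\]
where we used $d\ge s/2$. This proves the theorem with one output for $s\ge2$.

For the version with one hidden layer, take $\Phi=U$. The function
\[
F(U)=\max_{\omega'\in\C_1}\psi_{\omega'}(U-\alpha\mathbf 1)
\]
is $1$-Lipschitz. On $\mathcal E$ it is at most $0$ if $a=0$ and at least $2\delta$ if $a=1$. Applying the same argument to $F(G(Bx))$ shows that $\|U(x)-G(Bx)\|_2\ge\delta/2$ with probability at least $0.35$. When $s=1$ this network has one output, which covers the remaining case.
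\end{proof}

\end{document}
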